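# The Lovász Number and the Limits of Sharing the Coherence Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under time-translationally invariant operations, the coherence cost of a periodic finite-dimensional state is its quantum Fisher information $F$, in suitable units. We ask how far the cost can be lowered when the copies go to several receivers, and only receivers joined by an edge of a graph $G$ must be uncorrelated. For vertex-transitive $G$ we prove a lower bound and construct a protocol that attains it, in the limit of many copies and vanishing error. The cost is $\vartheta(\bar G)F^{(\vartheta(G))}$, where $\vartheta$ is the Lovász number and $F^{(x)}$ is an explicit deformation of $F$. For two receivers who may be correlated, this is eight times the Wigner–Yanase skew information. For other graphs the same expression is an upper bound and $\vartheta(\bar G)F$ is a lower bound. These results follow from a single-copy semidefinite program, which gives the cost of any collection of overlapping marginals of a periodic state that has full rank or is a product.

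---

Energy conservation turns superpositions of energy levels into a resource [1, 2]. Marvian determined how much of this resource a mixed state requires: copies of a periodic state can be made from pure coherent states at a rate set by the Quantum Fisher Information (QFI), and at no better rate [3]. Building on the pure-state theory of Ref. [4], Yamaguchi and Tajima have since found the conversion rate between any two finite-dimensional states under any compact Lie group [5]. In all these results the entire output state is prescribed.

The optimal preparation nevertheless appears wasteful. Ref. [3] observes that in an optimal purification of a full-rank coherent state, the purifying system has nonzero QFI of its own. This cannot be distilled into pure coherence at a positive rate [6], but it might serve a second user who does not mind being correlated with the first. At the other extreme, if the copies are only examined one at a time, the cost per copy drops to zero [7]. The possible saving therefore depends on which correlations are tolerated.

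In this Letter we determine that dependence. Each of $k$ receivers needs a large batch of independent and identically distributed (iid) copies, and a graph lists the pairs whose batches must also be independent of each other. For every periodic finite-dimensional state we find the cost as a semidefinite program. For vertex-transitive graphs we solve the program in terms of the Lovász numbers [8] of the graph and its complement. The two-receiver case makes the Wigner–Yanase skew information [9] an exact asymptotic cost.

Several earlier results are related. Skew information is known to be an asymmetry monotone that is not superadditive [10]. Skew information and QFI also arise from optimizing single-copy correlations at fixed marginals, over all states and over separable states respectively [11, 12]. Limits on broadcasting QFI and asymmetry are studied in Refs. [13, 14]. The Lovász number has other operational meanings in contextuality and zero-error communication [15]. To our knowledge, none of these works gives the rates obtained here.

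*Shared coherence cost*—All systems are finite-dimensional. We write $\mathcal U_t(\rho)=e^{-iHt}\rho e^{iHt}$ and choose the unit of time so that the target satisfies $\mathcal U_{2\pi}(\rho)=\rho$. For a general period $\tau$, all costs are multiplied by $(\tau/2\pi)^2$. A channel $\mathcal E$ is time-Translationally Invariant (TI) if $\mathcal E\circ\mathcal U_t=\mathcal U_t\circ\mathcal E$ for all $t$. Following Ref. [3], the unit resource is the *c-bit* $|\Theta\rangle=(|0\rangle+|1\rangle)/\sqrt2$ with Hamiltonian $\sigma_z/2$. Its QFI is 1.

Let $G$ be a simple graph on $k$ vertices, with one receiver at each vertex. A rate $R$ is achievable if there are TI operations on $\lceil Rn\rceil$ c-bits such that, with trace-distance error vanishing as $n\to\infty$,

- each receiver holds $\rho^{\otimes n}$, and
- each adjacent pair holds $\rho^{\otimes n}\otimes\rho^{\otimes n}$.

The *shared coherence cost* $C_G(\rho)$ is the infimum of the achievable rates.

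Let $\rho=\sum_ip_i|i\rangle\langle i|$ and $H_{ij}=\langle i|H|j\rangle$. For real $x\ge1$ define

$$
F^{(x)}=2x\sum_{i,j}\frac{\Big(\sqrt{p_i^2+(x-1)p_ip_j}-\sqrt{p_j^2+(x-1)p_ip_j}\Big)^2}{p_i+p_j}\,|H_{ij}|^2, \tag{1}
$$

omitting terms with $p_i=p_j=0$. Three members of this family are familiar:

$$
F^{(1)}=F,\qquad F^{(2)}=8W,\qquad \lim_{x\to\infty}F^{(x)}=P. \tag{2}
$$

Here $F=F_H(\rho)$ is the QFI and $W=-\frac12\mathrm{Tr}([\sqrt\rho,H]^2)$ is the skew information. The last identity is for full-rank $\rho$, and $P=\mathrm{Tr}(H\rho^2H\rho^{-1})-\mathrm{Tr}(\rho H^2)$ is the purity of coherence [6].

The Lovász number $\vartheta(G)$ is the maximum of $\sum_{v,w}M_{vw}$ over real positive semidefinite matrices $M$ that have unit trace and vanish on the edges of $G$. We write $\bar G$ for the complement of $G$.

**Theorem 1.** *Let $\rho$ be a finite-dimensional state of any rank with $\mathcal U_{2\pi}(\rho)=\rho$. If $G$ is vertex-transitive, then*

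$$
C_G(\rho)=\vartheta(\bar G)\,F^{(\vartheta(G))}. \tag{3}
$$

*For an arbitrary graph,*

$$
\vartheta(\bar G)\,F\ \le\ C_G(\rho)\ \le\ \vartheta(\bar G)\,F^{(\vartheta(G))}. \tag{4}
$$

*The cost does not change if the receivers in every clique are required to be jointly independent.*

For one receiver this is the theorem of Ref. [3]. Applying that theorem to each receiver separately costs $kF$, which should be compared with the following values.

| Graph | Cost |
|---|---|
| Complete graph on $k$ vertices | $kF$ |
| Two vertices, no edge | $8W$ |
| $k$ vertices, no edges | $F^{(k)}$ |
| Pentagon | $\sqrt5\,F^{(\sqrt5)}$ |

The first row says that pairwise independence is as expensive as full independence.

The second row explains a quantity that Ref. [3] meets and sets aside. A purification whose auxiliary Hamiltonian is $-H^*$ has QFI $8W$, which is generally too large for one receiver. This is exactly the cost of two receivers, both with Hamiltonian $H$.

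By the third row, for full-rank $\rho$ the cost of $k$ unconstrained receivers tends to $P$ as $k\to\infty$. This agrees with Matsumoto's description of the right-logarithmic-derivative Fisher information, here equal to $P$, as a cost of classical simulation [16].

The pentagon does not reduce to these cases. Suppose a protocol cuts the batches into pieces and spends separate c-bits on each set of mutually nonadjacent receivers. Such a set has at most two members, so the protocol costs at least $2.5F$. For a qubit with Bloch vector of length $1/2$, Eq. (3) gives about $2.43F$.

For nearly maximally mixed states, the Lovász number determines the cost of every graph. Let $\rho$ have full rank and put $u=(p_{\max}-p_{\min})/(p_{\max}+p_{\min})$. In the Supplementary Material (SM) we check that $F\le F^{(x)}\le P\le F/(1-u^2)$ for $x\ge2$. Thus the ratio of the two bounds in Eq. (4) tends to 1 as $u\to0$, uniformly in $G$.

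*Recycling at the optimal rate*—Our second result measures what can be recovered from an optimal preparation at no extra cost. It also shows that the lower bound in Eq. (4) is attained by graphs that are not complete, so Eq. (3) does not extend to all graphs.

**Theorem 2.** *Let $\rho$ be as in Theorem 1, with full rank and $F>0$. Let $G$ be the disjoint union of two complete graphs of sizes $a\ge b\ge1$, so that $\vartheta(\bar G)=a$. Then $C_G(\rho)=aF$ if and only if $b/a\le F/P$.*

In other words, a second group of users can be served for free up to the fraction $F/P$ of the first group's demand, and no further.

*Coherence cost of overlapping marginals*—Both theorems come from a more general one. Consider noninteracting systems $S_1,\dots,S_k$ with total Hamiltonian $H$, and a joint state $\sigma$ with $\mathcal U_{2\pi}(\sigma)=\sigma$. Let $\mathcal A$ be a family of possibly overlapping subsets that covers $\{1,\dots,k\}$. We require an output on $n$ copies of these systems whose marginal on each $A\in\mathcal A$ approaches $\sigma_A^{\otimes n}$ in trace distance. Let $C_{\mathcal A}(\sigma)$ be the infimum of the c-bit rates that achieve this.

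Let $\mathcal L_A$ be the real space of observables that act on $A$ and have zero mean in $\sigma$, and let $\mathcal L=\sum_{A\in\mathcal A}\mathcal L_A$. For $X,Y\in\mathcal L$ and a state $\xi$ of $S_1\cdots S_k$, put

$$
d(X)=i\,\mathrm{Tr}(\sigma[H,X]),\qquad \Omega_\xi(X,Y)=\mathrm{Im}\,\mathrm{Tr}(\xi XY).
$$

**Theorem 3.** *Suppose $\sigma$ has full rank or is a product over the $k$ systems. Then $C_{\mathcal A}(\sigma)$ is the least $c\ge0$ for which there exist a state $\xi$ of $S_1\cdots S_k$ and a real symmetric bilinear form $\Sigma$ on $\mathcal L$ such that*

*(a) $\xi_A=\sigma_A$ and $\Sigma(X,X)=\mathrm{Tr}(\sigma X^2)$ for all $A\in\mathcal A$ and $X\in\mathcal L_A$;*

*(b) the matrix of $\Sigma+i\Omega_\xi$ is positive semidefinite;*

*(c) $d(X)^2\le c\,\Sigma(X,X)$ for all $X\in\mathcal L$.*

*For product $\sigma$, the value is unchanged if one sets $\xi=\sigma$ and keeps in $\mathcal L$ and $\mathcal L_A$ only sums of single-system observables.*

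This is a semidefinite program on one copy. The form $\Sigma$ is the covariance of the collective fluctuations of the output, and $\xi$ is its average single-copy state. Condition (b) is the uncertainty relation, and (c) is the Cramér–Rao bound. The form $\Sigma$ need not be the covariance of $\xi$, because different copies may be correlated. The proof is in the SM.

*Proof of Theorem 1*—Label the pairs $(i,j)$ with $p_i>p_j$ by $\mu$, and set

$$
u_\mu=\frac{p_i-p_j}{p_i+p_j},\qquad d_\mu=\frac{2(p_i-p_j)|H_{ij}|}{\sqrt{p_i+p_j}},\qquad T=\begin{pmatrix}0&iU\\-iU&0\end{pmatrix}, \tag{5}
$$

where $U=\mathrm{diag}(u_\mu)$. Let $d$ be the vector with entries $d_\mu$ in the first block and zeros in the second. Let $\mathbf 1\in\mathbb R^k$ be the all-ones vector and $J=\mathbf 1\mathbf 1^{\mathsf T}$.

For $\sigma=\rho^{\otimes k}$, Theorem 3 says that $C_G(\rho)$ is the least $c$ for which a real symmetric block matrix $\Sigma=(\Sigma_{vw})$ satisfies

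$$
\Sigma_{vv}=I,\qquad \Sigma_{vw}=0\ \text{ on edges},\qquad \Sigma+I\otimes T\ge0,\qquad c\,\Sigma\ge J\otimes dd^{\mathsf T}. \tag{6}
$$

The same program results when $\mathcal A$ contains all cliques, which proves the last claim of the theorem. Section C of the SM derives Eq. (6) and proves the following lemma.

**Lemma 4.** *Let $x=1$ or $x\ge2$, and put $\kappa=1/x$. Then $F^{(x)}$ is the least $c\ge0$ for which a real symmetric matrix $B$ satisfies*

$$
B+\kappa T\ge0,\qquad I-B+(1-\kappa)T\ge0,\qquad cB\ge dd^{\mathsf T}. \tag{7}
$$

Call a real positive semidefinite matrix a *$G$-matrix* if it has unit diagonal and vanishes on the edges of $G$. We use three results of Lovász [8, Theorems 3, 5 and 8]:

1. Some $G$-matrix $\Gamma$ satisfies $\Gamma\ge J/\vartheta(\bar G)$.
2. Every $G$-matrix satisfies $\Gamma\le\vartheta(G)I$.
3. If $G$ is vertex-transitive, then $\vartheta(G)\vartheta(\bar G)=k$.

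Put $x=\vartheta(G)$ and $\kappa=1/x$. We begin with the upper bound. If $G$ is complete, then $x=1$ and $\Sigma=I$ gives $c=kF$. Otherwise $G$ has two nonadjacent vertices, so $x\ge2$. Take $\Gamma$ from the first result and an optimal $B$ from Lemma 4, and define

$$
\Sigma=\Gamma\otimes B+\frac{I-\kappa\Gamma}{1-\kappa}\otimes(I-B).
$$

Its diagonal blocks equal $I$ and its edge blocks vanish. The second result gives $I-\kappa\Gamma\ge0$, so

$$
\Sigma+I\otimes T=\Gamma\otimes(B+\kappa T)+\frac{I-\kappa\Gamma}{1-\kappa}\otimes\big(I-B+(1-\kappa)T\big)\ge0 .
$$

Taking real parts in Eq. (7) shows that $0\le B\le I$. Hence $\Sigma\ge\Gamma\otimes B\ge J\otimes B/\vartheta(\bar G)$, and Eq. (6) holds with $c=\vartheta(\bar G)F^{(x)}$.

For the lower bounds, let $(\Sigma,c)$ satisfy Eq. (6). For a block matrix $Z$ write $Z[M]=\sum_{v,w}M_{vw}Z_{vw}$. This operation preserves positivity when $M$ is real and positive semidefinite. Choose $M$ optimal in the definition of $\vartheta(\bar G)$. It has unit trace and is supported on the diagonal and the edges of $G$, so $\Sigma[M]=I$. The last condition of Eq. (6) then gives $cI\ge\vartheta(\bar G)dd^{\mathsf T}$. Since $\|d\|^2=F$, this proves the lower bound in Eq. (4).

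If $G$ is vertex-transitive, average $M$ over the automorphisms of $G$. Its row sums become $\vartheta(\bar G)/k$, which equals $\kappa$ by the third result. Therefore $M_0=\kappa J/k$ and $M-M_0$ are positive semidefinite, with traces $\kappa$ and $1-\kappa$. Set $B=\Sigma[M_0]$, so that $\Sigma[M-M_0]=I-B$. Applying these two matrices to Eq. (6) gives

$$
B+\kappa T\ge0,\qquad I-B+(1-\kappa)T\ge0,\qquad cB\ge\vartheta(\bar G)\,dd^{\mathsf T}.
$$

Lemma 4 now yields $c\ge\vartheta(\bar G)F^{(x)}$. ∎

*Conclusion*—Tolerating correlations between receivers can lower the total coherence cost below the sum of their QFIs. Theorem 3 gives the exact limit for every graph, and Eq. (3) evaluates it for vertex-transitive graphs. QFI, skew information and purity of coherence appear as the costs of one, two and arbitrarily many unconstrained receivers. We have not obtained a closed form for general graphs or a rate of convergence. For correlated targets without full rank, we prove only that the program of Theorem 3 is a lower bound.

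---

# Supplementary Material

**Contents**

- **Section A** proves the lower bound in Theorem 3.
- **Section B** constructs the protocol that attains it.
- **Section C** derives Eq. (6) and proves Lemma 4.
- **Section D** proves Theorem 2.

For a single-copy observable $X$ we write $X_{[n]}=n^{-1/2}\sum_{j=1}^nX^{(j)}$, where $X^{(j)}$ acts on copy $j$.

## A. Lower bound on the cost (Proof of the first half of Theorem 3)

**Proposition 5.** *For any $\sigma$, if the rate $R$ is achievable, then conditions (a)–(c) can be satisfied with $c=R$.*

Closeness in trace distance does not control the second moments of $X_{[n]}$, whose norm grows with $n$. We therefore use bounded functions of these operators.

*Proof.* For each system choose a basis of observables containing the identity. Take all tensor products whose support is nonempty and contained in some $A\in\mathcal A$, and subtract their means. This gives a basis $\{X_a\}$ of $\mathcal L$ that contains a basis of each $\mathcal L_A$.

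Let $\omega_n$ be the outputs of the protocol, and put

$$
\delta_n=\max_{A\in\mathcal A}\big\|(\omega_n)_A-\sigma_A^{\otimes n}\big\|_1 .
$$

Since $\delta_n\to0$, we can choose $\epsilon=\epsilon_n>0$ with $\epsilon_n\to0$ and $\delta_n/\epsilon_n^2\to0$. Define

$$
Q_a=\frac{\sin(\epsilon X_{a,[n]})}{\epsilon},\qquad Z^{(n)}_{ab}=\mathrm{Tr}(\omega_nQ_aQ_b).
$$

The matrix $Z^{(n)}$ is positive semidefinite. Let $\xi_n$ be the average of the $n$ single-copy marginals of $\omega_n$.

*Condition (a).* Suppose $X_a,X_b\in\mathcal L_A$. Replacing $\omega_n$ by $\sigma^{\otimes n}$ changes $Z^{(n)}_{ab}$ by at most $\delta_n/\epsilon^2$. In the state $\sigma^{\otimes n}$, the observable $X_{a,[n]}$ is a normalized sum of bounded, centered iid variables, so its sixth moment is bounded uniformly in $n$. The inequality $|\sin(\epsilon y)/\epsilon-y|\le\epsilon^2|y|^3/6$ and Cauchy–Schwarz then give

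$$
Z^{(n)}_{ab}\to\mathrm{Tr}(\sigma X_aX_b).
$$

In particular the diagonal of $Z^{(n)}$ is bounded. Passing to a subsequence, we have $Z^{(n)}\to Z\ge0$ and $\xi_n\to\xi$. The pair $\xi$ and $\Sigma=\mathrm{Re}\,Z$ satisfies (a).

*Condition (b).* For $|r|\le\epsilon$,

$$
\big\|(e^{irX_{a,[n]}}-I)\sqrt{\omega_n}\big\|_2^2\le\epsilon^2\,\mathrm{Tr}(\sigma X_a^2)+4\delta_n\to0. \tag{A1}
$$

By the triangle inequality, the same convergence holds for a product of two such unitaries. Duhamel's formula reads

$$
\Big[\frac{\sin\epsilon X}{\epsilon},Y\Big]=\frac12\sum_\pm\int_0^1e^{\pm iz\epsilon X}\,[X,Y]\,e^{\pm i(1-z)\epsilon X}\,dz. \tag{A2}
$$

Applying it twice expresses $[Q_a,Q_b]$ as an average of the operator

$$
[X_{a,[n]},X_{b,[n]}]=\frac1n\sum_j[X_a,X_b]^{(j)}
$$

multiplied on each side by two unitaries of the form in Eq. (A1). The norm of this operator is bounded uniformly in $n$, so the unitaries can be removed from its expectation with vanishing error. Thus

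$$
\mathrm{Tr}(\omega_n[Q_a,Q_b])\to\mathrm{Tr}(\xi[X_a,X_b]).
$$

Hence $Z=\Sigma+i\Omega_\xi$, which proves (b).

*Condition (c).* A single application of Eq. (A2) gives, in the same way,

$$
i\,\mathrm{Tr}(\omega_n[H_{[n]},Q_a])\to i\,\mathrm{Tr}(\xi[H,X_a])=d(X_a).
$$

The equality holds because the systems do not interact, so $[H,X_a]$ acts on the same set $A$ as $X_a$.

The output Hamiltonian is $\sqrt n\,H_{[n]}$. By additivity and monotonicity, the QFI of $\omega_n$ is at most $\lceil Rn\rceil$. For $Q=\sum_ay_aQ_a$ with real $y_a$, the Cramér–Rao inequality [17] therefore gives

$$
n\,\big|\mathrm{Tr}(\omega_n[H_{[n]},Q])\big|^2\le\lceil Rn\rceil\,\mathrm{Tr}(\omega_nQ^2).
$$

Dividing by $n$ and taking the limit proves (c) with $c=R$. ∎

The program is always feasible: take $\xi=\sigma$, the form $\Sigma_\sigma(X,Y)=\mathrm{Re}\,\mathrm{Tr}(\sigma XY)$, and $c=F_H(\sigma)$. Its minimum is attained, because (a) and (b) define a compact set.

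On sums of single-system observables we have $\Omega_\xi=\Omega_\sigma$. A feasible point therefore restricts to a feasible point of the reduced program in the last sentence of Theorem 3. For product $\sigma$, it remains only to attain the value of that reduced program.

## B. An optimal protocol (Proof of the second half of Theorem 3)

We replace collective observables by bosonic fields, as in the quantum central limit theorem [18] and local asymptotic normality [19]. Combining a local conversion with a rough estimate of the time follows Refs. [4, 5]. The additional task here is to control several overlapping marginals in trace norm, although the joint state is not iid. We do this in Lemma 6.

### B.1. Preliminaries

Let $\mathfrak h$ be a finite-dimensional complex Hilbert space, regarded as a real space with symplectic form $\Omega(f,g)=\mathrm{Im}\langle f,g\rangle$. For a real subspace $K$, let $K^\Omega$ be its symplectic complement. On the bosonic Fock space $\mathcal F$ over $\mathfrak h$, put $\phi(f)=a^\dagger(f)+a(f)$ and $V(f)=e^{i\phi(f)}$. We use three standard facts.

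**(F1)** [17, 20] If $\Sigma$ is a real symmetric form with $\Sigma+i\Omega\ge0$, and $\ell$ is real linear, there is a Gaussian density operator $\gamma$ with $\mathrm{Tr}[\gamma V(f)]=e^{i\ell(f)-\Sigma(f,f)/2}$. It has a Gaussian purification. Every centered pure Gaussian state is mapped to the vacuum by a Gaussian unitary.

**(F2)** [21] The vectors with finitely many particles form a core for $\phi(f)$. If bounded self-adjoint operators $B_n$ converge to $\phi(f)$ on these vectors, then $e^{\pm iB_n}\to V(\pm f)$ strongly.

**(F3)** [22] A bounded operator that commutes with $V(g)$ for all $g\in K$ lies in the von Neumann algebra generated by $\{V(f):f\in K^\Omega\}$.

### B.2. Bosonic description of many copies

Fix a feasible point $(\xi,\Sigma,c)$, using the reduced program if $\sigma$ is a product. Mixing $(\xi,\Sigma)$ with weight $\delta$ of $(\sigma,\Sigma_\sigma)$ preserves feasibility if $c$ is replaced by $c/(1-\delta)$. Since $\delta>0$ can be arbitrarily small, we may assume that $\Sigma\ge\delta\Sigma_\sigma$, and that $\xi$ has full rank whenever $\sigma$ does.

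Divide the systems into *cells*. In the product case each system is a cell. Otherwise all systems together form one cell. Purify the state of each cell under $\xi$, using a purifying system whose dimension equals the rank.

If $\Phi$ is the purification of a cell, the symmetric subspace of its $n$ copies is identified with the states of at most $n$ bosons over $\Phi^\perp$. The identification omits the occupation number of $\Phi$. Let $\mathfrak h$ be the direct sum of the spaces $\Phi^\perp$ over the cells. Let $\mathcal F_n\subset\mathcal F$ be the tensor product of the symmetric subspaces.

For an observable $X$ on a purified cell with $\langle\Phi|X|\Phi\rangle=0$, put $f_X=X\Phi\in\mathfrak h$. On $\mathcal F_n$ we have the Holstein–Primakoff form

$$
X_{[n]}=a^\dagger(f_X)\sqrt{1-N/n}+\sqrt{1-N/n}\;a(f_X)+n^{-1/2}\hat X .
$$

Here $N$ counts the bosons of that cell, and $\hat X$ is the second quantization of the compression of $X$ to $\Phi^\perp$. Extend $X_{[n]}$ by zero outside $\mathcal F_n$. By (F2), whenever $s_n\to s$,

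$$
e^{is_nX_{[n]}}\to V(sf_X)\quad\text{strongly}. \tag{B1}
$$

We extend $X\mapsto f_X$ linearly to sums over cells. For $X,Y\in\mathcal L$ we then have $\langle f_X,f_Y\rangle=\mathrm{Tr}(\xi XY)$.

Shift the Hamiltonian of each cell to have zero mean. The vector $\Psi^{(n)}=e^{-is_nH_{[n]}}|0\rangle\in\mathcal F_n$ purifies $\mathcal U_{s_n/\sqrt n}(\xi)^{\otimes n}$. Its marginal on $A$ is therefore $\mathcal U_{s_n/\sqrt n}(\sigma_A)^{\otimes n}$. By Eq. (B1) it converges to the coherent state $\Psi_s=V(-sf_H)|0\rangle$, and the commutation relations give

$$
\langle\Psi_s|V(f_X)|\Psi_s\rangle=e^{is\,d(X)-\mathrm{Tr}(\sigma X^2)/2},\qquad X\in\mathcal L_A. \tag{B2}
$$

### B.3. The Gaussian state to be prepared

Let $K=\{f_X:X\in\mathcal L\}$. In the full-rank case $X\mapsto f_X$ is injective. In the product case its kernel is spanned by single-system observables with $\mathrm{Tr}(\sigma X^2)=0$, which are null for $\Sigma$ and $d$. In both cases $\Sigma$ and $d$ are well defined on $K$, where $\Sigma>0$ and $\Sigma+i\Omega\ge0$.

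We extend them to $\mathfrak h$. Let $K_0=K\cap K^\Omega$, and let $K_1$ be the $\Sigma$-orthogonal complement of $K_0$ in $K$. Then $\Omega$ is nondegenerate on $K_1$, so $\mathfrak h=K_1\oplus K_1^\Omega$. Choose $K_2$ with $K_1^\Omega=K_0\oplus K_2$. Declare $K_2$ to be $\Sigma$-orthogonal to $K$, and set $d=0$ and $\Sigma(f,f)=\lambda\|f\|^2$ on $K_2$.

The matrix $\Sigma+i\Omega$ is the direct sum of its blocks on $K_1$ and on $K_0\oplus K_2$. The first is positive semidefinite. The second is positive definite for large $\lambda$, since its restriction to $K_0$ is. By (F1), there are states $\gamma_s$ with

$$
\mathrm{Tr}[\gamma_sV(f)]=e^{is\,d(f)-\Sigma(f,f)/2},\qquad s\in\mathbb R. \tag{B3}
$$

Condition (c) gives $c':=d^{\mathsf T}\Sigma^{-1}d\le c$.

These states can be made from one mode. Let $\tilde\Sigma$ be the covariance of a centered Gaussian purification of $\gamma_0$, and set $\tilde d=\tilde\Sigma(\Sigma^{-1}d\oplus0)$. Then $\tilde d$ extends $d$, and $\tilde d^{\mathsf T}\tilde\Sigma^{-1}\tilde d=c'$. Displacing the purification by $s\tilde d$ purifies $\gamma_s$. A fixed Gaussian unitary turns $\tilde\Sigma$ into the identity and $\tilde d$ into a vector of length $\sqrt{c'}$ along one quadrature. Consequently there is a channel $\mathcal G$, independent of $s$, that maps the one-mode coherent state of amplitude $s\sqrt{c'}/2$ to $\gamma_s$.

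### B.4. Conversion near time zero

Let $m=\lceil c'n\rceil$. If $c'>0$, apply Eq. (B1) to $\Theta$ and $\sigma_z/2$. It shows that, as $s_n\to s$, the state $\mathcal U_{s_n/\sqrt n}(\Theta)^{\otimes m}$ converges to the coherent state just described, up to a fixed rotation of the mode. If $c'=0$, that coherent state is the vacuum and needs no input.

Define a channel $\Lambda_n$ on $m$ c-bits as follows.

1. Embed their symmetric subspace in one mode, sending its complement to the vacuum.
2. Apply $\mathcal G$.
3. Project onto $\mathcal F_n$, substituting the vacuum if the projection fails.
4. Read the result as a state of $n$ purified copies, and discard the purifying systems.

**Lemma 6.** *For every $A\in\mathcal A$, the error*

$$
e_n(s)=\Big\|\big[\Lambda_n\big(\mathcal U_{s/\sqrt n}(\Theta)^{\otimes m}\big)\big]_A-\mathcal U_{s/\sqrt n}(\sigma_A)^{\otimes n}\Big\|_1
$$

*tends to zero uniformly on bounded sets of $s$.*

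*Proof.* Let $K_A=\{f_X:X\in\mathcal L_A\}$. Let $K'_A$ be the real span of the vectors $f_Y$, where $Y$ is a zero-mean observable on a purified cell that acts trivially on $A$. We claim that

$$
K_A=(K'_A)^\Omega. \tag{B4}
$$

The two spaces are symplectically orthogonal, since the corresponding observables commute. It remains to count dimensions in each cell.

Split the purified cell into its part in $A$, of dimension $n_1$, and the rest, of dimension $n_2$. Let $r$ be the Schmidt rank of $\Phi$ across this cut. The cell contributes real dimensions $2n_1r-r^2-1$ and $2n_2r-r^2-1$ to the two spaces. Their sum is

$$
2(n_1n_2-1)-2(n_1-r)(n_2-r).
$$

In the full-rank case, $r=n_1$. In the product case, $r=n_2$ for a cell in $A$, and $r=n_1=1$ for a cell outside $A$. The sum therefore always equals $\dim_{\mathbb R}\Phi^\perp$, which proves Eq. (B4).

Suppose the lemma fails. Then along a subsequence $s_n\to s$, while $e_n(s_n)$ stays bounded away from zero. The state $\gamma^{(n)}$ after step 3 converges to $\gamma_s$ in trace norm, and $\Psi^{(n)}\to\Psi_s$.

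Let $O_n$ be the sign of the difference between the $A$-marginals of $\gamma^{(n)}$ and $\Psi^{(n)}$. It is invariant under permutations of the copies of each cell, so it preserves $\mathcal F_n$. Extend it by zero to $\mathcal F$. Since $\|O_n\|\le1$, a further subsequence converges in the weak-* topology to an operator $O$, and

$$
e_n(s_n)=\mathrm{Tr}\Big[O_n\big(\gamma^{(n)}-|\Psi^{(n)}\rangle\langle\Psi^{(n)}|\big)\Big]\to\mathrm{Tr}\big[O(\gamma_s-|\Psi_s\rangle\langle\Psi_s|)\big]. \tag{B5}
$$

Because $O_n$ acts only on $A$, it commutes with $e^{iY_{[n]}}$ for every $Y$ in the definition of $K'_A$. These unitaries and their adjoints converge strongly. Hence $O$ commutes with $V(g)$ for all $g\in K'_A$. By (F3) and Eq. (B4), $O$ lies in the weak-* closure of the span of $\{V(f):f\in K_A\}$.

Equations (B2) and (B3), together with condition (a), show that $\gamma_s$ and $\Psi_s$ agree on this span. The limit in Eq. (B5) is therefore zero, a contradiction. ∎

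### B.5. Making the protocol TI

Fix $\eta>0$ and take $l=\lceil\eta n\rceil$ additional c-bits. Let $|j\rangle$ be their symmetric state of energy $j-l/2$, and put $|e_\theta\rangle=\sum_{j=0}^le^{-ij\theta}|j\rangle$. We use the covariant measurement $\Pi(d\theta)=|e_\theta\rangle\langle e_\theta|\,d\theta/2\pi$, with a uniformly random outcome outside the symmetric subspace.

Put $b_j=2^{-l}\binom lj$. For the input $\Theta^{\otimes l}$,

$$
\mathbb E\cos\theta=\sum_{j<l}\sqrt{b_jb_{j+1}}=\sum_{j<l}\frac{(l-j)b_j}{\sqrt{(l-j)(j+1)}}\ge\frac{2}{l+1}\sum_j(l-j)b_j=\frac l{l+1}.
$$

Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$, it follows that $\mathbb E\theta^2\le\pi^2/(2\eta n)$.

The output evolution need not be periodic on all states, so let

$$
\mathcal D=\lim_{q\to\infty}\frac1q\sum_{j=1}^q\mathcal U_{2\pi j}.
$$

Then $\mathcal U_\theta\circ\mathcal D$ is $2\pi$-periodic in $\theta$. Each $\mathcal U_{2\pi j}$ acts separately on the systems and fixes every $\mathcal U_t(\sigma_A)^{\otimes n}$, so $\mathcal D$ does not increase the errors in Lemma 6.

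Define a channel on $l+m$ c-bits by

$$
\mathcal E_n(\chi\otimes\zeta)=\int_{-\pi}^{\pi}\mathrm{Tr}[\Pi(d\theta)\chi]\;\mathcal U_\theta\circ\mathcal D\circ\Lambda_n\circ\mathcal U_{-\theta}(\zeta).
$$

Translating the input by $t$ shifts the distribution of $\theta$ by $t$. A change of variable then shows that $\mathcal E_n$ is TI.

On the input $\Theta^{\otimes(l+m)}$, for every $L>0$, its error on $A$ is at most

$$
\mathbb E\,e_n(-\sqrt n\,\theta)\le\sup_{|s|\le L}e_n(s)+\frac{\pi^2}{\eta L^2}.
$$

Letting $n\to\infty$ and then $L\to\infty$ shows that the error vanishes. Every rate above $c+\eta$ is thus achievable. Since $\eta$ is arbitrary, this and Proposition 5 prove Theorem 3. ∎

## C. The program for a graph (Proof of Eq. (6) and Lemma 4)

### C.1. Derivation of Eq. (6)

For $\mu=(i,j)$ with $p_i>p_j$, write $H_{ij}=|H_{ij}|e^{i\varphi}$ and $E=e^{i\varphi}|i\rangle\langle j|$. Define

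$$
X_\mu=\frac{i(E-E^\dagger)}{\sqrt{p_i+p_j}},\qquad Y_\mu=\frac{E+E^\dagger}{\sqrt{p_i+p_j}}.
$$

Direct calculation gives

$$
\mathrm{Tr}(\rho X_\mu^2)=\mathrm{Tr}(\rho Y_\mu^2)=1,\qquad \mathrm{Tr}(\rho X_\mu Y_\mu)=iu_\mu,\qquad d(X_\mu)=d_\mu,\qquad d(Y_\mu)=0.
$$

Products belonging to different pairs have zero mean. The Gram matrix of these observables is therefore $I+T$.

The zero-mean observables that commute with $\rho$ span a complement. They are orthogonal to all $X_\mu$ and $Y_\mu$ under $\mathrm{Tr}(\rho\,\cdot\,\cdot)$, and both $\Omega_\rho$ and $d$ vanish on them. They can be dropped from the program: a feasible form restricts to the $X_\mu,Y_\mu$, and a restricted form extends by taking a direct sum with $\Sigma_\sigma$.

Observables of different receivers commute, so $i\Omega_\sigma=I\otimes T$. Condition (a) fixes exactly the diagonal and edge blocks of $\Sigma$, whether $\mathcal A$ consists of the vertices and edges or of all cliques. This gives Eq. (6).

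### C.2. Proof of Lemma 4

For integer $x$, the first two conditions in Eq. (7) describe the collective and relative modes of $x$ parties, as in the theory of Gaussian extendibility [23].

If $x=1$, then $B\le I$ and $B=I$ is allowed, so the minimum is $\|d\|^2=F$. Now let $x\ge2$.

Conjugation by $\mathrm{diag}(I,-I)$, followed by complex conjugation, fixes both $T$ and $dd^{\mathsf T}$. Averaging over this symmetry, we may take $B=B_1\oplus B_2$. Since $U$ is invertible, Schur complements show that the first two conditions are equivalent to

$$
0<B_1<I,\qquad \kappa^2UB_1^{-1}U\le B_2\le I-(1-\kappa)^2U(I-B_1)^{-1}U .
$$

Such a $B_2$ exists if and only if

$$
h(B_1)\le U^{-2},\qquad\text{where}\quad h(y)=\frac{\kappa^2}{y}+\frac{(1-\kappa)^2}{1-y}. \tag{C1}
$$

On $(0,1)$ the function $h$ has minimum 1 and diverges at both ends. Put $\beta=1-2\kappa\in[0,1)$. For $0<w\le1$, the equation $h(y)=1/w$ reads $y^2-(1-\beta w)y+\kappa^2w=0$. Its larger root is

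$$
\alpha(w)=\tfrac12\Big[1-\beta w+\sqrt{(1-w)(1-\beta^2w)}\Big]. \tag{C2}
$$

Let $\Delta=h(B_1)^{-1}$. Then $U^2\le\Delta\le I$ by Eq. (C1), and $B_1\le\alpha(\Delta)$ by the functional calculus of $B_1$. Moreover,

$$
\alpha(\Delta)=\tfrac12\big[I-\beta\Delta+(I-\Delta)\,\#\,(I-\beta^2\Delta)\big],
$$

where $\#$ is the matrix geometric mean. This mean is monotone in each argument [24], and $\beta\ge0$. Hence

$$
B_1\le\alpha(\Delta)\le\alpha(U^2),
$$

even when $B_1$ does not commute with $U$.

The choice $B_1=\alpha(U^2)$ satisfies Eq. (C1), so the least $c$ is $\sum_\mu d_\mu^2/\alpha(u_\mu^2)$. To evaluate it, let $g_{ij}=\sqrt{p_i^2+(x-1)p_ip_j}$, so that $g_{ij}^2-g_{ji}^2=p_i^2-p_j^2$. With $u=u_\mu$,

$$
\alpha(u^2)=\tfrac14\Big[\sqrt{(1+u)(1-\beta u)}+\sqrt{(1-u)(1+\beta u)}\Big]^2=\frac{(g_{ij}+g_{ji})^2}{x(p_i+p_j)^2}=\frac{(p_i-p_j)^2}{x(g_{ij}-g_{ji})^2}.
$$

Substituting $d_\mu$ from Eq. (5) gives

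$$
\sum_\mu\frac{d_\mu^2}{\alpha(u_\mu^2)}=F^{(x)},
$$

which proves the lemma. ∎

Finally, Eq. (C2) gives $1-w\le\alpha(w)\le1$, and $\alpha(w)\to1-w$ as $x\to\infty$. For full-rank $\rho$,

$$
P=\sum_{p_i>p_j}\frac{(p_i-p_j)^2(p_i+p_j)}{p_ip_j}|H_{ij}|^2=\sum_\mu\frac{d_\mu^2}{1-u_\mu^2}=d^{\mathsf T}(I+T)^{-1}d. \tag{C3}
$$

These relations prove the limit in Eq. (2) and the inequalities $F\le F^{(x)}\le P\le F/(1-\max_\mu u_\mu^2)$ used in the main text.

## D. Recycling at the optimal rate (Proof of Theorem 2)

Let $\mathbf 1_a,\mathbf 1_b\in\mathbb R^{a+b}$ be the indicator vectors of the two groups. Equation (4) gives $C_G\ge aF$, so we must decide when Eq. (6) is feasible with $c=aF$.

*Necessity.* Put $y=\mathbf 1_a\otimes d$. The positive semidefinite matrix $aF\,\Sigma-J\otimes dd^{\mathsf T}$ has zero expectation in $y$, so it annihilates $y$. This means that $\Sigma y=\mathbf 1\otimes d$.

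Now put $z=\mathbf 1_b\otimes(I+T)^{-1}d$ and $Z=\Sigma+I\otimes T\ge0$. By Eq. (C3),

$$
y^\dagger Zy=aF,\qquad z^\dagger Zz=bP,\qquad z^\dagger Zy=bP.
$$

The Cauchy–Schwarz inequality gives $bP\le aF$.

*Sufficiency.* Suppose $r=b/a\le F/P$. Then $r<1$, since Eq. (C3) gives $P>F$. We work in the coordinates $X_\mu$, regard $d$ as a vector in that block, and write $U$ for $I\otimes U$. Define the unit vectors $e_a=\mathbf 1_a\otimes d/\sqrt{aF}$ and $e_b=\mathbf 1_b\otimes d/\sqrt{bF}$, and set

$$
\Sigma_1=I+\sqrt r\,(e_ae_b^{\mathsf T}+e_be_a^{\mathsf T})>0.
$$

The block of $\Sigma_1^{-1}$ on the first group is $(I-re_ae_a^{\mathsf T})^{-1}$. It is at most $U^{-2}$, because

$$
r\,e_a^{\mathsf T}(I-U^2)^{-1}e_a=rP/F\le1.
$$

The same holds on the second group. We can therefore add positive semidefinite matrices to the two group blocks of $U\Sigma_1^{-1}U$ so that both become the identity. Call the result $\Sigma_2$.

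The matrix $\Sigma=\Sigma_1\oplus\Sigma_2$ has the required diagonal and edge blocks. It satisfies $\Sigma+I\otimes T\ge0$, since $\Sigma_2\ge U\Sigma_1^{-1}U$. Finally, $\Sigma_1(\mathbf 1_a\otimes d)=\mathbf 1\otimes d$, so

$$
(\mathbf 1\otimes d)^{\mathsf T}\Sigma_1^{-1}(\mathbf 1\otimes d)=aF.
$$

Hence Eq. (6) holds with $c=aF$. ∎
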